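# Unconditional Lower Bounds on the Number of Rules in Kernel Forms of Disjunctive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costantini and Provetti showed that every finite antichain is, modulo projection, the family of answer sets of a kernel program. We prove that this representation cannot be made linear in the number of rules of a disjunctive program that generates the antichain. For an absolute constant $C$ and all $m\ge Ct4^t$, there is a program with at most $m$ rules, $t$ of them with two head atoms and the rest normal, such that every equivalent normal program has $2^{t-O(\sqrt t)}m/\log m$ rules or more, whatever auxiliary atoms it uses. This is nearly optimal, since $O(2^tm)$ normal rules always suffice. A second family gives the bound $\Omega(m^{3/2}/\log m)$. The same lower bounds hold for complementing a kernel program and, divided by $\sqrt{\log m}$, for the number of atoms of a 3-kernel form. No complexity assumption is used. The bounds concern numbers of rules and atoms, not total length, and the hard programs are obtained by random choice.

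## 1 Introduction

Under the answer set semantics (Gelfond and Lifschitz 1991), a logic program describes an antichain of sets. Costantini and Provetti (2005) proposed two normal forms for such descriptions. A *kernel* program has only negative conditions, and a *3-kernel* program has short rules arranged in cycles. Their representation theorem builds a kernel program for any antichain, with one rule for each member. They apply it to normal programs, but it applies equally to disjunctive ones.

We measure cost as they do, in rules and atoms, and ask two questions.

1. Can the number of kernel rules be made linear in the number of rules of any program that generates the antichain?
2. Their construction guesses the visible atoms, by one even cycle each, and then tests the guess. How much is lost by having no other even cycles?

A conditional answer to the first question is known. By the encoding of Eiter and Gottlob (1995), polynomial-size normal equivalents of all disjunctive programs would put coNP in NP/poly. Unconditional exponential bounds for logic programs are known when auxiliary atoms are forbidden (Shen and Zhao 2014).

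With auxiliary atoms, two-atom heads and no restriction on the translation, the best unconditional bound we know of is linear. A normal program with $N$ rules has at most $3^{N/3}$ answer sets, while $m$ disjunctions can produce $2^m$ (Cholewiński and Truszczyński 1999). This gives $N\ge1.89m$. Counting is the usual tool against auxiliary variables (see, e.g., Przybocki et al. 2026). It does no better here, since both languages have $2^{\Theta(m^2)}$ programs with $m$ rules and atoms.

This article contains the following results.

1. A lower-bound criterion for normal programs with arbitrary auxiliary atoms, long bodies and positive recursion (Theorem 1).
2. For $m\ge Ct4^t$, removing $t$ disjunctive rules from a program with $m$ rules can multiply the number of rules by $2^{t-O(\sqrt t)}/\log m$. So can removing $t$ hidden even cycles from a guess-and-test kernel program (Theorem 2). For $t=\Theta(\log m)$ in this range, trying all $2^t$ cases therefore has the optimal exponent.
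3. Eliminating disjunction, or complementing a kernel program, can turn $m$ rules into $\Omega(m^{3/2}/\log m)$ (Theorem 3). Eliminating cardinality constraints can turn them into $\Omega((m/\log m)^{3/2})$ (Theorem 4).

The plan of sparsifying first and counting afterwards is due to Impagliazzo, Paturi and Zane (2001); see also Santhanam and Srinivasan (2012). Our sparsification adapts the width reduction of Schuler (2005) and the fingerprints of Kleitman and Winston (1982) so that they respect derivations. The programs of Theorem 2 are built on the graphs of Ruzsa and Szemerédi (1978).

## 2 The kernel forms and their cost

Programs are finite and propositional. A *normal* rule is $h\leftarrow B$, where the body $B$ is a set of *conditions*, each an atom $a$ or a literal $\mathit{not}\ a$. A *disjunctive* rule has two atoms in its head. A constraint $\leftarrow B$ abbreviates $\bot\leftarrow\mathit{not}\ \bot,B$, with $\bot$ fresh. The *size* of a program is its number of atom occurrences. Logarithms are binary, and implicit constants are absolute.

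Atoms that occur in no head are false and can be eliminated. So we may assume that a normal program with $N$ rules has at most $N$ atoms, and a disjunctive one at most $2N$.

A *derivation* of a set $M$ is a sequence of normal rules whose heads list $M$ without repetition, whose bodies are true in $M$, and in which every positive condition is the head of an earlier rule.

**Fact 1** (Fages 1994). *A set $M$ is an answer set of a normal program $\Pi$ if and only if it is a model of $\Pi$ and has a derivation by rules of $\Pi$.*

**Definition 1** (Costantini and Provetti 2005). A program is *irreducible* if its well-founded model leaves every atom undefined. A *kernel* program is an irreducible program in which all conditions are negative and each atom occurs in a body.

A *cycle* is a set of rules $\lambda_i\leftarrow\mathit{not}\ \lambda_{i+1},\Delta_i$, indexed modulo some $k\ge1$, where the $\lambda_i$ are distinct and the *handle* $\Delta_i$ does not mention $\lambda_i$. Any other rule with head $\lambda_i$, whose body is nonempty and does not mention $\lambda_i$, is *auxiliary* to the cycle. An irreducible program is a *3-kernel* program if:

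1. each atom lies on a cycle, and each rule belongs to a cycle or is auxiliary to one;
2. cycle rules have at most two conditions, and auxiliary rules exactly one;
3. no handle mentions an atom of its own cycle.

A program with only negative conditions and no facts, in which every atom heads a rule, is irreducible. Indeed, its Gelfond–Lifschitz operator exchanges the empty set with the set of all atoms.

**Definition 2.** Fix *visible* atoms $x_1,\dots,x_n$, and call all other atoms *hidden*. A program *represents* $\mathcal F\subseteq\{0,1\}^n$ if $\mathcal F$ is the set of restrictions of its answer sets to the visible atoms. The *complement* of $\mathcal F$ is $\{0,1\}^n\setminus\mathcal F$.

A program equivalent to $\Pi$ modulo projection represents the same family as $\Pi$. Lower bounds for representation are therefore lower bounds for equivalence.

**Definition 3.** A *guess-and-test program with $t$ hidden cycles* is a kernel program consisting of:

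1. the even cycles $x_j\leftarrow\mathit{not}\ \bar x_j$, $\ \bar x_j\leftarrow\mathit{not}\ x_j$, for $j\le n$;
2. $t$ further cycles of this form, on hidden atoms;
3. an acyclic set of rules defining other atoms;
4. one rule $\bot\leftarrow\mathit{not}\ \bot,\mathit{not}\ w$.

Its answer sets correspond to the choices in the even cycles that make $w$ true. If the $\bar x_j$ are also regarded as visible, every family in this article becomes an antichain.

**Example 1.** The construction of Costantini and Provetti has this shape, with $t=0$ and one rule for $w$ per member of the family. When $t=0$, one more rule gives the complement: add $w'\leftarrow\mathit{not}\ w$ and use $w'$ in place of $w$ in the last rule.

We next record the upper bounds, which use standard encodings. Circuits have AND, OR and NOT gates, with unbounded fan-in.

**Lemma 1.** *Let $D(x,z)$ be a circuit with $n+t$ inputs and $g$ gates. The family $\{v:\exists u\ D(v,u)=1\}$ is represented by a guess-and-test program with $t$ hidden cycles and $O(n+t+g)$ rules. It is also represented by a 3-kernel program with $O(n+t+g)$ atoms.*

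*Proof.* Keeping every node together with its negation, rewrite $D$ with $O(n+t+g)$ NOR gates of positive fan-in. Delete the gates that do not lead to the output $w$.

For the first program, write each gate $a=\mathrm{NOR}(b_1,\dots,b_k)$ as $a\leftarrow\mathit{not}\ b_1,\dots,\mathit{not}\ b_k$.

For the second, give every node $a$ an even cycle on $a,\bar a$. For each gate as above and each $i\le k$, add
$$\bar a\leftarrow\mathit{not}\ \bar b_i.\qquad c_a\leftarrow\mathit{not}\ c_a.\qquad c_a\leftarrow\mathit{not}\ \bar a.\qquad c_a\leftarrow\mathit{not}\ \bar b_i.$$
Add also $\bot\leftarrow\mathit{not}\ \bot$ and $\bot\leftarrow\mathit{not}\ \bar w$, which force $w$. Each $a$ has a single rule, so $a$ and $\bar a$ take opposite values. The first displayed rule says that $b_i$ excludes $a$, and the others say that $a$ or some $b_i$ holds. Every rule has one negative condition and belongs to a cycle or is auxiliary to one, so this is a 3-kernel program. ∎

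The answer sets of a kernel program with $m$ rules are its supported models, and $O(m)$ gates recognize them. Thus Lemma 1 already lowers the quadratic bound of Costantini and Provetti on new atoms in 3-kernelization to $O(m)$.

Part (b) below is a case analysis of the kind used by Fichte and Szeider (2015).

**Proposition 1.**

*(a) Suppose that a guess-and-test program with $m$ rules and $t$ hidden cycles represents $\mathcal F$. Then $\mathcal F$ and its complement each have a guess-and-test program with $O(2^tm)$ rules and no hidden cycles, and a 3-kernel program with $O(2^tm)$ atoms.*

*(b) A program with $m$ rules, $t$ of them disjunctive, is equivalent modulo projection to a normal program with $O(2^tm)$ rules.*

*Proof.* (a) The acyclic part is a circuit with $O(m)$ gates. Take the OR of its $2^t$ instances, negate it if required, and apply Lemma 1.

(b) Guess a set $M$ of atoms by even cycles, and require by constraints that $M$ be a model. Each $u\in\{0,1\}^t$ selects one head atom in every disjunctive rule. For each $u$, make fresh copies $a^u$ of the atoms, and let $B^u$ be $B$ with its positive conditions replaced by their copies.

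A normal rule $h\leftarrow B$ gives $h^u\leftarrow B^u$. A rule $h\vee h'\leftarrow B$ in which $u$ selects $h$ gives
$$h^u\leftarrow B^u,h.\qquad h'^u\leftarrow B^u,\mathit{not}\ h.$$
Finally, add the constraints $\leftarrow a,\mathit{not}\ a^u$.

The atoms derived in copy $u$ form a model $M_u\subseteq M$ of the reduct. If $M'\subseteq M$ is any model of the reduct, and $u$ selects an atom of $M'$ wherever possible, then $M_u\subseteq M'$ by induction. So $M$ is minimal exactly when $M_u=M$ for all $u$, which is what the last constraints require. ∎

## 3 The proof of the lower-bound criterion

A program with $N$ rules may have size about $N^2$. We show that its answer sets can be shared out among a moderate number of much smaller programs, and we apply counting to those.

**Definition 4.** A collection of programs *covers* $\Pi$ if the answer sets of $\Pi$ are exactly the restrictions, to the atoms of $\Pi$, of the answer sets of the programs in the collection. Their additional atoms are hidden.

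### 3.1 Long rules

Let $\|\Pi\|_d$ be the sum of $1+\min(|B|,d)$ over the rules $h\leftarrow B$ of $\Pi$.

**Lemma 2.** *Let $N,d\ge1$ be integers. Let $\Pi$ be a normal program with at most $N$ atoms, in which at most $N$ rules have more than $d$ conditions. Then $\Pi$ is covered by at most $(N+1)^{N/d}$ normal programs of size $O(\|\Pi\|_d+N)$.*

*Proof.* Fix an order on the literals. A *trace* is a sequence of rules $\rho_1,\dots,\rho_f$, possibly with repetitions, along which we build sets $L_0=\emptyset,L_1,\dots,L_f$ as follows. The body of $\rho_j$ must have more than $d$ literals outside $L_{j-1}$. The first $d$ of these form $D_j$, and $L_j=L_{j-1}\cup D_j$. We require that $L_f$ contain no complementary pair.

Then $f\le N/d$, so there are at most $(N+1)^{N/d}$ traces. For each trace $\tau$ we build a program $\Pi_\tau$, with fresh atoms $g_0,\dots,g_f$.

i) Include the fact $g_0$, the rules $g_j\leftarrow g_{j-1},D_j$, and the constraint $\leftarrow\mathit{not}\ g_f$.

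ii) For each rule $h\leftarrow B$ of $\Pi$ with $|B\setminus L_f|\le d$, take the least $j$ with $|B\setminus L_j|\le d$, and include $h\leftarrow g_j,B\setminus L_j$.

iii) For each other rule $h\leftarrow B$, include the constraint whose body consists of the first $d$ literals of $B\setminus L_f$.

The size of $\Pi_\tau$ is as claimed.

Let $M'$ be an answer set of $\Pi_\tau$, and let $M$ be its restriction. By (i), all $g_j$ are in $M'$ and $L_f$ is true in $M$. A rule of $\Pi$ whose body is true in $M$ cannot fall under (iii), so its head is in $M$ by (ii). Hence $M$ is a model of $\Pi$.

In a derivation of $M'$, drop the rules of (i) and replace those of (ii) by their originals. A positive condition restored in this way lies in some $D_i$ with $i\le j$. It precedes $g_i$, hence $g_j$, hence $h$. We obtain a derivation of $M$, so $M$ is an answer set of $\Pi$.

Conversely, let $M$ be an answer set of $\Pi$, with derivation $\delta_1,\dots,\delta_k$. We build a trace in two phases, writing $L$ for the current set of literals.

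1. For $i=1,\dots,k$, append $\delta_i$ as long as its body has more than $d$ literals outside $L$.
2. As long as some rule has more than $d$ literals outside $L$, the first $d$ of which are true in $M$, append it.

The set $L$ stays true in $M$, so the process ends with a trace $\tau$. The set $M'=M\cup\{g_0,\dots,g_f\}$ satisfies (i). It satisfies (ii) because $M$ is a model of $\Pi$, and (iii) because the second phase has stopped.

To derive $M'$, start with $g_0$. For each $i$ in turn, list the $g_j$ created while treating $\delta_i$, and then the head of $\delta_i$. End with the $g_j$ of the second phase. The sets $D_j$ created for $\delta_i$ lie in its body, so their positive conditions have already been listed. Once $\delta_i$ has been treated, at most $d$ of its conditions lie outside $L$, so its version in (ii) uses a $g_j$ already listed. Thus $M'$ is an answer set of $\Pi_\tau$. ∎

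### 3.2 Rules with one condition

A 3-kernel program with $N$ atoms may have about $N^2$ rules with one condition, which we call *unary*. They can form positive loops, so they need a separate argument. The random orders below are used as in the least-element lists of Cohen (1997).

**Lemma 3.** *For every integer $d\ge3$, a 3-kernel program $\Pi$ with $N\ge1$ atoms is covered by at most $(N+1)^{8N/d}$ normal programs of size $O(Nd\log(N+1))$.*

*Proof.* Besides unary rules, $\Pi$ has rules of two kinds. The first kind is $h\leftarrow\mathit{not}\ h,\ell$. Such rules never occur in a derivation.

The second kind has two conditions, neither of which mentions the head $h$. Such a rule cannot be auxiliary, so it belongs to every cycle through $h$. There is at least one such cycle, and it has only one rule with head $h$. Hence there are at most $N$ rules of the second kind.

*Small sets of unary rules.* Let $U(h)$ be the set of literals $\ell$ such that $h\leftarrow\ell$ is in $\Pi$. Give each $U(h)$ an independent, uniformly random order $<_h$. For an order $\sigma$ on all $2N$ literals, let $R_\sigma$ consist of the rules $h\leftarrow\ell$ for which $\ell$ is among the first $d$ elements, under $<_h$, of
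$$\{\ell'\in U(h):\ell'\ge_\sigma\ell\}.$$

Fix $\sigma$, and list $U(h)$ in decreasing $\sigma$-order. The $<_h$-rank of the $i$-th element among the first $i$ is uniform, and these ranks are independent. So the rules enter $R_\sigma$ independently, with probabilities $\min(1,d/i)$. It follows that
$$\mathbb E\sum_\sigma2^{|R_\sigma|}\le(2N)!\,\exp\big(Nd(1+\ln2N)\big).$$
We can therefore fix the orders $<_h$ so that $|R_\sigma|=O(Nd\log(N+1))$ for every $\sigma$.

*Few of these sets suffice.* A *deletion step* names an atom $h$ and deletes, from the set of all literals, the first $d$ undeleted literals of $U(h)$ under $<_h$. It is allowed only if there are at least $d$ of them. A sequence of steps has length at most $2N/d$, so there are at most $(N+1)^{2N/d}$ sequences. Each determines an order $\sigma$: sort the literals by time of deletion, put the undeleted ones last, and break ties in a fixed way. We use only these orders.

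Let $M$ be an answer set with derivation $\delta_1,\dots,\delta_k$. Call a literal *available at $i$* if it is the head of a rule before $\delta_i$, or is a negative literal true in $M$. We treat $i=k,\dots,1$, maintaining that no deleted literal is available at $i$. Decreasing $i$ preserves this property.

Suppose that $\delta_i$ is a unary rule $h\leftarrow\ell$. Then $\ell$ is available, and so undeleted. Inspect the first $d$ undeleted literals of $U(h)$, or all of them if there are fewer. If none is available, then $\ell$ is not among them, so there are $d$ of them. Delete them and repeat. Eventually an available literal $\ell'$ is found, and we replace $\delta_i$ by $h\leftarrow\ell'$.

At that moment the undeleted literals form a final segment of the eventual order $\sigma$. Hence $h\leftarrow\ell'$ belongs to $R_\sigma$. At the end we have a derivation of $M$ whose unary rules all lie in $R_\sigma$.

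*The covering programs.* Let $V(h)$ consist of $U(h)$ and the literals $\ell$ from rules $h\leftarrow\mathit{not}\ h,\ell$. Let $\overline{V(h)}$ be the set of complementary literals. Define $\Pi_\sigma$ to consist of $R_\sigma$, the rules of the second kind and, for each $h$,
$$e_h\leftarrow\overline{V(h)}.\qquad\leftarrow\mathit{not}\ h,\mathit{not}\ e_h.$$
Here $e_h$ is fresh and can be placed last in any derivation. These two rules say exactly that the unary rules and the rules of the first kind with head $h$ are satisfied. By Fact 1, the programs $\Pi_\sigma$ cover $\Pi$.

Each $\Pi_\sigma$ has at most $2N+1$ atoms and at most $N$ rules with more than $d$ conditions, and $\|\Pi_\sigma\|_d=O(Nd\log(N+1))$. Apply Lemma 2 to each. The total number of programs is at most
$$(N+1)^{2N/d}(2N+2)^{(2N+1)/d}\le(N+1)^{8N/d}.\qquad∎$$

### 3.3 Counting the small programs

**Theorem 1.** *Let $\mathcal F$ be a random subset of $\{0,1\}^n$, let $b,F,I\ge1$, and put $\lambda=\log(n+I)$. Suppose that*
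$$\Pr[\mathcal G\subseteq\mathcal F]\le2^{-I}\quad\text{for every fixed }\mathcal G\text{ with }|\mathcal G|\ge b.$$
*Then, with probability at least $1-2^{-I/2}$, the following hold for every $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge2^Fb$:*

1. *every normal program representing $\mathcal F'$ has $\Omega(\sqrt{FI}/\lambda)$ rules;*
2. *every 3-kernel program representing $\mathcal F'$ has $\Omega(\sqrt{FI}/\lambda^{3/2})$ atoms.*

*Proof.* Let $s=\lfloor I/(6\lambda)\rfloor$. Up to renaming hidden atoms, a normal program of size at most $s$ is a word of length at most $s$ over $3(n+s)$ letters. Each letter is an atom marked as a head, a positive condition or a negative condition. The number of such programs is at most
$$(3(n+s)+1)^s\le(n+I)^{3s}\le2^{I/2}.$$
By a union bound, with probability at least $1-2^{-I/2}$ none of them represents a subset of $\mathcal F$ with $b$ or more members. Assume that this is so.

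Let $\Pi$ represent $\mathcal F'$. Let $N$ be its number of rules in case 1, and its number of atoms in case 2. Since $|\mathcal F'|\ge2^F$, we have $N\ge F$ and $n\ge F$. We may assume $N\le n+I$, as otherwise $N\ge\sqrt{FI}$ already. Hence $\log(N+1)\le2\lambda$.

Take $d=\lceil16N\lambda/F\rceil=O(N\lambda/F)$. By Lemma 2 or Lemma 3, $\Pi$ is covered by at most $2^F$ programs. Their size is $O(N^2\lambda/F)$ in case 1 and $O(N^2\lambda^2/F)$ in case 2. One of them represents a subset of $\mathcal F$ with at least $b$ members, so its size exceeds $I/(6\lambda)$. Solving for $N$ gives both bounds. ∎

Direct counting gives only about $\sqrt I$ rules. The additional factor $\sqrt F$ is what separates normal programs from disjunctive ones.

## 4 The hard programs

### 4.1 Tests

Write $x_j^1$ for $x_j$ and $x_j^0$ for $\bar x_j$. Let $z_i^0,z_i^1$, for $i\le t$, be further atoms.

**Definition 5.** A *test* is an acyclic normal program $P$ without negation, with a distinguished atom $w$, in which no $x_j^\beta$ or $z_i^\beta$ is a head. For $v\in\{0,1\}^n$ and $u\in\{0,1\}^t$, let $P(v,u)$ be the least model of $P$ together with the facts $x_j^{v_j}$ and $z_i^{u_i}$. The word $v$ *passes* if $w\in P(v,u)$ for every $u$.

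The first half of the next lemma is the saturation technique of Eiter and Gottlob (1995).

**Lemma 4.** *Let $\mathcal F$ be the set of words that pass a test $P$ with $g$ rules. Then $\mathcal F$ is represented by a program with $O(n+t+g)$ rules, $t$ of them disjunctive. Its complement is represented by a guess-and-test program with $O(n+t+g)$ rules and $t$ hidden cycles.*

*Proof.* Add to $P$ the even cycles on $x_j,\bar x_j$ and, for $i\le t$, the rules
$$z_i^0\vee z_i^1.\qquad z_i^0\leftarrow w.\qquad z_i^1\leftarrow w.\qquad w\leftarrow\mathit{not}\ w.$$
An answer set $M$ contains $w$ and all the $z$-atoms. It contains exactly one atom of each pair $x_j,\bar x_j$, and so determines a word $v$. If $w\notin P(v,u)$ for some $u$, then $P(v,u)$ is a model of the reduct strictly inside $M$. Hence $v$ passes.

Conversely, suppose that $v$ passes. Let $M$ be the least model of $P$ together with the facts $x_j^{v_j}$ and all the $z$-atoms. It contains $w$ and is a model of the program. Every model of its reduct contains some $P(v,u)$, hence $w$, hence all the $z$-atoms, hence $M$. So $M$ is an answer set.

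For the complement, read $P$ as a circuit with an AND gate for each rule and an OR gate for each head. Negate the output and apply Lemma 1. ∎

### 4.2 Programs with few disjunctions

Put $T=2^t$. A table with $T\times T$ entries can be consulted with about $T$ gates of unbounded fan-in (cf. Dančík 1996). We place such a table on every edge of a graph, and the rules that consult it on the two ends of the edge. Each value of $u$ checks the tables of one matching. The matchings will be induced, so that these checks do not interfere. Induced matchings serve a similar purpose in the shared channels of Birk, Linial and Meshulam (1993).

**Fact 2** (Behrend 1946). *There is a set $S\subseteq\{1,\dots,T\}$ with $|S|\ge2^{t-O(\sqrt t)}$ in which $s+s''=2s'$ implies $s=s'=s''$.*

**Theorem 2.** *There is a constant $C$ such that, for all $t\ge1$ and $m\ge Ct4^t$, some family $\mathcal F$ has the following properties, where*
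$$L=2^{\,t-C\sqrt t}\,m/\log m.$$

1. *$\mathcal F$ is represented by a program with at most $m$ rules, $t$ of them disjunctive.*
2. *Its complement is represented by a guess-and-test program with at most $m$ rules and $t$ hidden cycles.*
3. *Every normal program representing $\mathcal F$, and so every kernel program, has $\Omega(L)$ rules. Every 3-kernel program representing $\mathcal F$ has $\Omega(L/\sqrt{\log m})$ atoms.*
4. *Every guess-and-test program without hidden cycles that represents the complement has $\Omega(L)$ rules.*

*Proof.* We construct a graph, a family and a test, and then choose the tables.

i) *The graph* is that of Ruzsa and Szemerédi (1978). Take left vertices $1,\dots,2T$ and right vertices $1,\dots,3T$. Identify $u\in\{0,1\}^t$ with an integer in $\{0,\dots,T-1\}$, and let
$$E_u=\{(u+s,\ u+2s):s\in S\}.$$
An edge determines $s$ and $u$, so the matchings $E_u$ are disjoint. Let $E$ be their union.

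Suppose that an edge $(u'+s'',u'+2s'')$ joins the vertices $u+s$ and $u+2s'$, both covered by $E_u$. Subtracting its ends gives $s''=2s'-s$. Thus $s=s'$, and the edge is in $E_u$. In other words, each $E_u$ is induced.

Now take $\mu$ disjoint copies of this graph, with $\mu$ to be chosen later, and let $E_u$ and $E$ denote the unions over all copies. There are $5\mu T$ vertices and $K=\mu T|S|$ edges.

ii) *The family.* The visible atoms are $x_{e,c,j}$, where $e$ is an edge, $c$ is an end of $e$, and $j\le t$. Thus $n=2tK$, and a word $v$ gives a label $v(e,c)\in\{0,1\}^t$ to each end of each edge. Given tables $Q_e\subseteq\{0,1\}^t\times\{0,1\}^t$, let
$$\mathcal F=\{v:\ (v(e,a),v(e,b))\in Q_e\text{ for every edge }e=(a,b)\}.$$

iii) *The test.* Below, $a$ ranges over left vertices and $b$ over right vertices. Also $u,p,q\in\{0,1\}^t$, $j\le t$ and $\beta\in\{0,1\}$.
$$
\begin{array}{ll}
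\mathit{sel}_u\leftarrow z_1^{u_1},\dots,z_t^{u_t}. &\\[2pt]
y_{c,j}^\beta\leftarrow\mathit{sel}_u,\ x_{e,c,j}^\beta. & (e\in E_u,\ c\text{ an end of }e)\\[2pt]
\mathit{idle}_a\leftarrow\mathit{sel}_u. & (a\text{ not covered by }E_u)\\[2pt]
o_{a,p}\leftarrow\mathit{idle}_a. &\\[2pt]
o_{a,p}\leftarrow y_{a,j}^{1-p_j}. &\\[2pt]
\mathit{ok}_b\leftarrow y_{b,1}^{q_1},\dots,y_{b,t}^{q_t},\ \{o_{a,p}:(a,b)\in E,\ (p,q)\notin Q_{(a,b)}\}. &\\[2pt]
w\leftarrow\mathit{sel}_u,\ \{\mathit{ok}_b:b\text{ covered by }E_u\}. &
\end{array}
$$

Consider $P(v,u)$. Its only selector atom is $\mathit{sel}_u$. At a vertex $c$ covered by $e\in E_u$, the $y$-atoms spell the label $v(e,c)$. So $o_{a,p}$ is missing exactly when $a$ is covered by some $e\in E_u$ and $p=v(e,a)$.

Let $e=(a,b)\in E_u$. Of the rules for $\mathit{ok}_b$, only the one with $q=v(e,b)$ can apply. Since $E_u$ is induced, $a$ is the only covered neighbour of $b$. Hence the only missing atom that can occur in this rule's body is $o_{a,v(e,a)}$. It occurs there exactly when $(v(e,a),v(e,b))\notin Q_e$.

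Therefore $w\in P(v,u)$ if and only if $v$ satisfies all the tables on $E_u$. The words that pass are exactly those of $\mathcal F$.

Each line of the test contributes $O(\mu tT^2)$ rules, and $n=O(\mu tT^2)$. So both programs of Lemma 4 have at most $C_0\mu tT^2$ rules, for a constant $C_0$. Take $C\ge C_0$ and $\mu=\lfloor m/(C_0tT^2)\rfloor\ge1$. This gives properties 1 and 2.

iv) *The tables.* Choose the $Q_e$ independently and uniformly among the tables with $T^2/2$ entries. Then $|\mathcal F|=2^K(T^2/4)^K$.

Let $\mathcal G$ be a fixed set of at least $(T^2/4)^K$ words, and let $\mathcal G_e$ be the set of label pairs that its members put on $e$. Since $\prod_e|\mathcal G_e|\ge|\mathcal G|$, the inequality of arithmetic and geometric means gives $\sum_e|\mathcal G_e|\ge KT^2/4$. Hence
$$\Pr[\mathcal G\subseteq\mathcal F]=\prod_e\Pr[\mathcal G_e\subseteq Q_e]\le\prod_e2^{-|\mathcal G_e|}\le2^{-KT^2/4}.$$

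Apply Theorem 1 with $b=(T^2/4)^K$, $F=K$ and $I=KT^2/4$. We have $\lambda=O(\log m)$ and
$$\sqrt{FI}=KT/2=\mu T^2|S|/2=\Omega(m|S|/t).$$
By Fact 2, some choice of tables has property 3, provided that $C$ is large enough. Property 4 follows from property 3 by Example 1. ∎

By Proposition 1, each lower bound in Theorem 2 is optimal up to a factor $2^{O(\sqrt t)}\log^{3/2}m$.

### 4.3 Linear codes and cardinality constraints

For the largest admissible $t$, Theorem 2 gives $m^{3/2-o(1)}$ rules. With about twice as many disjunctions, a different family removes the loss due to Fact 2. The bound then holds even for programs that keep only a small part of the answer sets.

**Theorem 3.** *For every sufficiently large $m$, there are $t=O(\log m)$ and a family $\mathcal F$ with properties 1–4 of Theorem 2 for*
$$L=m^{3/2}/\log m.$$
*Moreover, property 3 holds for every subset of $\mathcal F$ with at least $\sqrt{|\mathcal F|}$ members.*

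*Proof.* Let $r=2^t$ and $n=2r$. Let $A$ be an $r\times n$ matrix over $\mathbb F_2$, with rows indexed by $\{0,1\}^t$, and let $\mathcal F=\{v:Av=0\}$. Then $|\mathcal F|\ge2^r$.

In the following test, $\pi$ ranges over binary words of length less than $t$, and $\alpha,\beta,\gamma$ over bits.
$$
\begin{array}{l}
o_{\pi\beta}\leftarrow o_\pi.\qquad o_{\pi\beta}\leftarrow z_{|\pi|+1}^{1-\beta}.\\[2pt]
a_j^\alpha\leftarrow\{o_i:i\in\{0,1\}^t,\ A_{ij}\ne\alpha\}.\\[2pt]
p_0^0.\qquad p_j^{\gamma\oplus\alpha\beta}\leftarrow p_{j-1}^\gamma,\ a_j^\alpha,\ x_j^\beta.\qquad w\leftarrow p_n^0.
\end{array}
$$
In $P(v,u)$, the atom $o_\pi$ holds exactly when $\pi$ is not a prefix of $u$. So $a_j^\alpha$ holds exactly when $A_{uj}=\alpha$. The $p$-atoms record the partial sums of $(Av)_u$, and $w$ holds exactly when $(Av)_u=0$. The words that pass are those of $\mathcal F$.

The test has $O(r)$ rules. By Lemma 4, we can take $r=\Theta(m)$ so that properties 1 and 2 hold.

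Choose $A$ uniformly. A fixed set of at least $2^{r/4}$ words spans a space of dimension at least $r/4$. It therefore lies in $\mathcal F$ with probability at most $2^{-r^2/4}$. Apply Theorem 1 with $b=2^{r/4}$, $F=r/4$ and $I=r^2/4$. Here $2^Fb\le\sqrt{|\mathcal F|}$ and $\sqrt{FI}=r^{3/2}/4$, which gives property 3 in the stronger form. Property 4 follows as before. ∎

**Corollary 1.** *Count the gates of unbounded fan-in circuits, including their inputs. For large $m$, some Boolean function has a nondeterministic circuit with $O(m)$ gates, while every nondeterministic circuit for its negation has $\Omega(m^{3/2}/\log m)$ gates.*

*Proof.* Take the complement of the family in Theorem 3. The negated test is the required circuit, and Lemma 1 transfers the lower bound. ∎

A similar argument applies to cardinality constraints, without any disjunction.

**Theorem 4.** *For every sufficiently large $n$, there is a program consisting of $n$ even cycles and $O(n/\log n)$ constraints of the form "exactly $k$ of these atoms are true", such that every normal program equivalent to it modulo projection has $\Omega((n/\log n)^{3/2})$ rules.*

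*Proof.* Let $r=\lfloor n/(2\log(n+1))\rfloor$, and choose a uniform $r\times n$ matrix $A$ of zeros and ones. Over the integers, $Av$ takes at most $(n+1)^r\le2^{n/2}$ values on $\{0,1\}^n$. Let $\mathcal F$ be a largest set on which $Av$ is constant. It has at least $2^{n/2}$ members, and it is represented by $n$ even cycles and $r$ constraints of the stated form.

Let $\mathcal G$ be a fixed set of at least $2^{n/4}$ words. Modulo 2, the differences of its members span a space of dimension at least $n/4$. If $\mathcal G\subseteq\mathcal F$, then $A$ annihilates this space, which happens with probability at most $2^{-rn/4}$. Apply Theorem 1 with $b=2^{n/4}$, $F=n/4$ and $I=rn/4$. ∎

## 5 Discussion

The representation theorem for kernel programs cannot be made linear, or even $O(m^{3/2-\varepsilon})$, in the number $m$ of rules of a disjunctive program. The shape of its construction also has a price. In the range of Theorem 2, and up to the stated losses, each hidden even cycle can halve the number of rules needed.

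The method has three limits. The hard programs are random and have long bodies, so we obtain neither an explicit lower bound nor one that is superlinear in total size. The exponent $3/2$ is the most that Theorem 1 can give, because families described by $m$ rules have $F=O(m)$ and $I=O(m^2)$. Finally, the criterion applies to all normal programs, so it cannot separate them from kernel programs. We leave open whether every normal program with $m$ rules has a kernel form with $O(m)$ rules, and whether the loss $2^{O(\sqrt t)}$ in Theorem 2 can be removed.
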